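\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm, mathtools, algorithm, algorithmic}
\usepackage{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\alg}{\texttt{MMRR}}

\title{Maximum Expected Hitting Cost, Reward Shortfall,\\ and Minimax Regret without Dependence on Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the minimax regret of a Markov decision process (MDP) as a function of its maximum expected hitting cost $\kappa$ and its optimal average reward $\rho^*$.
Dai and Walter \cite{DW19} bound the regret by $\tilde O(\max\{1,\kappa\}S\sqrt{AT})$.
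We give an efficient algorithm, requiring no prior knowledge, whose regret is $\tilde O\bigl(\sqrt{(1+\kappa)SAL^*_T}+(1+\kappa)SA\bigr)$, where $L^*_T=T(1-\rho^*)$ is the \emph{shortfall} of an optimal policy from the maximum reward.
The number of steps enters only through the shortfall, even inside the logarithms.
In particular, when $\rho^*=1$ the total regret over infinite time is finite and nearly linear in $(1+\kappa)SA$, although the diameter may be infinite.
We show that both terms are necessary.
We further show that the leading term adapts to the best potential-based shaping of the rewards, which the algorithm is not given.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

In average-reward reinforcement learning, a learner follows a single trajectory in an unknown MDP with $S$ states, $A$ actions and rewards in $[0,1]$. Its regret after $T$ steps compares the reward it has collected with $T\rho^*$, where $\rho^*$ is the optimal average reward.
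Jaksch, Ortner and Auer \cite{JOA10} bound the regret of \texttt{UCRL2} by $\tilde O(DS\sqrt{AT})$, where the diameter $D$ is the time needed to travel between states.
Dai and Walter \cite{DW19} observe that travel should be measured by the reward it forgoes. They replace $D$ by the \emph{maximum expected hitting cost} $\kappa\le D$ (MEHC, Definition~\ref{def:mehc}) and prove that, with probability at least $1-\delta$, the regret of \texttt{UCRL2} is at most
\begin{equation}\label{eq:dw}
34\max\{1,\kappa\}\,S\sqrt{AT\log(T/\delta)}.
\end{equation}
This bound measures distance in lost reward, but it still measures the length of the run in steps. It grows like $\sqrt T$ even if an optimal policy eventually earns the maximum reward at every step.

We show that the length of the run can be measured in lost reward too. The quantity that replaces $T$ is the \emph{shortfall} $L^*_T=T(1-\rho^*)$ (Definition~\ref{def:shortfall}).
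We construct optimistic values whose span is at most $\kappa$ without using a confidence set for the transitions (Lemma~\ref{lem:span}). From them we obtain a regret bound in which neither $D$ nor $T$ appears (Theorem~\ref{thm:upper}), and we show that it is minimax optimal up to logarithmic factors (Theorem~\ref{thm:lower}).
Lastly, we consider reward shaping, the second subject of \cite{DW19} (Theorem~\ref{thm:shaping}). Appendix~\ref{sec:proofs} contains the proofs.

Our contributions are the following.
\begin{itemize}
\item We improve \eqref{eq:dw} to $O\bigl(\sqrt{(1+\kappa)SAL^*_T\,\iota^3}+(1+\kappa)SA\,\iota^3\bigr)$ under the same hypothesis $\kappa<\infty$, using a new algorithm. Here $\iota$ is logarithmic in $S$, $A$, $\kappa$, $L^*_T$ and $1/\delta$. If $\rho^*=1$, the regret stays bounded forever.
\item We prove a lower bound that matches both terms up to logarithmic factors, for every size of the shortfall.
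\item We show that, in the first term, $\kappa$ can be lowered to the smallest bias span that potential-based shaping can produce.
\end{itemize}

\subsection{Related work}
\label{sec:related}

The best known bounds in this setting are stated in terms of the optimal bias span $H\le\kappa$ \cite{BT09,FPLO18}.
The worst-case rate $\tilde O(\sqrt{HSAT})$ is attained for large $T$ in \cite{ZJ19}, and efficiently and without prior knowledge in \cite{BZ24}.
The closest work is that of Zamir, Zurek and Chen \cite{ZZC26}. Given an upper bound $\bar H$ on the span, their algorithm has regret $\tilde O(\sqrt{SA\,\mathrm{Var}}+\bar HS^2A)$, where $\mathrm{Var}$ is a cumulative variance. Without such a bound, it has regret $\tilde O(\sqrt{HSAT}+H^2S^3A)$.
All these bounds contain powers of $\log T$, so they diverge even when $\rho^*=1$.
We obtain a variance-dependent leading term with no prior knowledge, with an additive term linear in $SA$, and with no $\log T$.
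On the other hand, we need $\kappa<\infty$, as \cite{DW19} does, and our additive term involves $\kappa$. The span-based results also cover weakly communicating MDPs with $\kappa=\infty$, and their additive terms can be smaller when $\kappa$ is far larger than $H$.

Bounds that scale with the loss of the best policy are called first-order. They are known for bandits and episodic MDPs (see, e.g., \cite{LLWZ20}), and the minimax bounds for stochastic shortest path have a similar form \cite{CEMR21,TZD21}.
Complete independence of the episode length was achieved for episodic MDPs in \cite{LWY21,ZJD22}, and the best such regret bound over $K$ episodes is $\tilde O(\sqrt{SAK}+S^8A^3)$ \cite{ZZFD26}.
From \cite{ZJD22} we take the idea that each visit count should matter only over a polynomially wide range. That work enforces this by explicit exploration. Here it follows from the hitting costs.

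Several of our tools are borrowed. Optimism through the extreme or a quantile of several batch means is used for bandits in \cite{CLM25} and, with Feige's inequality \cite{Fei06}, for tabular MDPs in \cite{CR26}.
Adding a fictitious terminating transition, and ending phases according to the cost incurred, both appear in \cite{TZD21}.
The self-bounding argument for variances is standard \cite{TZD21,CJJL21}.
Decoupling the values from one row of data through a scalar parameter is due to \cite{AKY20}. The union bound over orders of updates is due to \cite{ZCLD24}, where it relies on the layers of a time-inhomogeneous MDP.
We add two arguments. Random refresh times let the last two tools work together in an MDP with cycles (Lemma~\ref{lem:errors}). A maximum principle disposes of the pairs that are cheap to revisit (Lemma~\ref{lem:span}).

\section{Results}
\label{sec:results}

\subsection{Markov decision process and hitting costs}
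\label{sec:setting}

An MDP $M$ has finite state and action spaces $\mathcal S$ and $\mathcal A$, of sizes $S$ and $A$. We normalize the maximum reward to $1$.
At time $t=0,1,\dots$ the learner is in state $s_t$, chooses $a_t$, and observes a reward $r_t\in[0,1]$ and the next state $s_{t+1}$.
We write $z_t\coloneqq(s_t,a_t)$ and call $c_t\coloneqq1-r_t$ the \emph{cost}.
Given the past, the \emph{outcome} $(c_t,s_{t+1})$ has an unknown law that depends only on the pair $z_t$. Its two coordinates may be dependent.
We write $\Exp_z$ and $\Var_z$ for the mean and variance over a fresh outcome $(c,x)$ of the pair $z$, and we put $\bar c(z)\coloneqq\Exp_z[c]$ and $P_zf\coloneqq\Exp_z[f(x)]$.

\begin{defn}[Maximum expected hitting cost, \cite{DW19}]\label{def:mehc}
Let $t_s\coloneqq\inf\{t\ge0:s_t=s\}$, which may be infinite, and let
\[
g_s(x)\coloneqq\min_{\pi:\mathcal S\to\mathcal A}\Exp^\pi\Bigl[\sum_{t<t_s}c_t\Bigm|s_0=x\Bigr].
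\]
The \emph{maximum expected hitting cost} is $\kappa=\kappa(M)\coloneqq\max_{s,x}g_s(x)$.
\end{defn}

We assume $\kappa<\infty$ throughout. The analysis also uses a local quantity.

\begin{defn}[Return cost]\label{def:return}
The \emph{return cost} of a pair $z=(s,a)$ is $\omega_z\coloneqq\bar c(z)+P_zg_s\in[0,1+\kappa]$.
\end{defn}

\subsection{Average reward, regret, and shortfall}
\label{sec:regret}

When $\kappa<\infty$, the optimal average reward $\rho^*$ is the same from every state. With $\lambda^*\coloneqq1-\rho^*$, there is a \emph{bias} $h:\mathcal S\to\mathbb R$ such that
\begin{equation}\label{eq:acoe}
\lambda^*+h(x)=\min_a\{\bar c(x,a)+P_{x,a}h\},\qquad\min_xh(x)=0,\qquad H\coloneqq\max_xh(x)\le\kappa
\end{equation}
(Appendix~\ref{sec:prelim}). We fix any such $h$. The \emph{regret} and the \emph{cumulative variance} after $T$ steps are
\[
\Delta_T\coloneqq T\rho^*-\sum_{t<T}r_t=\sum_{t<T}(c_t-\lambda^*),\qquad
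\Sigma_T\coloneqq\sum_{t<T}\Var_{z_t}\bigl(c+h(x)\bigr).
\]

\begin{defn}[Shortfall]\label{def:shortfall}
The \emph{shortfall} of $M$ over $T$ steps is $L^*_T\coloneqq T(1-\rho^*)=T\lambda^*$.
\end{defn}

The shortfall lies between $0$ and $T$. In the terminology of \cite{DW19}, it vanishes exactly when the optimal average reward is \emph{saturated}.

\subsection{Minimum of means, random refresh, and the regret bound}
\label{sec:algorithm}

Our algorithm, \alg{} (minimum of means with random refresh), keeps one \emph{batch} of outcomes for each pair $z$. A batch has a size parameter $n_z\ge1$ and consists of $\ell$ disjoint \emph{groups} of $n_z-1$ outcomes each.
For $\lambda\ge0$, let $Q^\lambda$ solve
\begin{equation}\label{eq:plan}
Q^\lambda(z)=\Biggl[\frac1{n_z}\Bigl(\min_G\sum_{(c,x)\in G}\bigl(c+V^\lambda(x)\bigr)-1\Bigr)-\lambda\Biggr]_+,\qquad V^\lambda(x)\coloneqq\min_aQ^\lambda(x,a),
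\end{equation}
where $G$ ranges over the groups of $z$ and $[y]_+\coloneqq\max\{y,0\}$.
Let $N$ be the least power of two with $N\ge\max_zn_z$. The right side of \eqref{eq:plan} is a monotone $(1-1/N)$-contraction in the maximum norm, so the solution exists and is unique.

The \emph{planner} returns the least $\lambda\in\{0,1/N,\dots,1\}$ with $\min_xV^\lambda(x)=0$, together with $Q=Q^\lambda$ and $V=V^\lambda$. Such a $\lambda$ exists because $Q^1=0$.\footnote{Equation \eqref{eq:plan} is the optimality equation of a discounted turn-based game with effective horizon $O(N)$, in which one player chooses an action and a group and the other may stop. Strategy iteration solves such a game with a number of arithmetic operations polynomial in its size and effective horizon \cite{HMZ13}. Since $N\le2(t+1)$ at time $t$, the first $T$ steps take $\mathrm{poly}(S,A,T,\log(1/\delta))$ operations.}

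\begin{algorithm}[t]
\caption{\alg, with confidence parameter $\delta\in(0,1/2]$}
\begin{algorithmic}[1]
\FOR{phases $i=0,1,2,\dots$}
\STATE Set the budget $L\gets(2/\delta)^{2^i}$ and the number of groups $\ell\gets\lceil100\ln L\rceil$. Discard all data.
\STATE Give each pair $z$ an empty batch with $n_z=1$, an empty buffer, and a quota $m_z$ drawn uniformly from $\{1,\dots,16\ell\}$.
\WHILE{the total cost of this phase is less than $L$}
\STATE Obtain $(\lambda_t,Q_t,V_t)$ from the planner.
\STATE Play $a_t\in\arg\min_aQ_t(s_t,a)$, breaking ties in a fixed order.
\STATE Append the outcome to the buffer of $z=z_t$.
\IF{this buffer holds $m_z$ outcomes}
\STATE \emph{Refresh} $z$: set $n_z\gets\lceil m_z/\ell\rceil$, and replace the batch by the first $\ell(n_z-1)$ outcomes of the buffer, cut into $\ell$ consecutive groups.
\STATE Empty the buffer and draw a new $m_z$ uniformly from $\{1,\dots,16\ell n_z\}$.
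\ENDIF
\ENDWHILE
\ENDFOR
\end{algorithmic}
\end{algorithm}

The key lemma of \cite{DW19} bounds the span of the optimistic values by $\kappa$ when the whole MDP lies in a confidence set. Our counterpart asks only for one-sided estimates of $S+1$ fixed functions, and at some pairs it asks for less.

\begin{lem}[MEHC bounds the optimistic values]\label{lem:span}
Suppose each pair $z=(s,a)$ is labeled \emph{light} or \emph{heavy} so that the following hold.
\begin{itemize}
\item If $z$ is light, then some group $G$ of $z$ has $\sum_{(c,x)\in G}(c+g_s(x))\le1$.
\item If $z$ is heavy, then for each $f\in\{h\}\cup\{g_y:y\in\mathcal S\}$, some group $G$ of $z$ has $\sum_{(c,x)\in G}(c+f(x))\le n_z(\bar c(z)+P_zf)$.
\end{itemize}
Then the output $(\lambda,Q,V)$ of the planner satisfies
\begin{enumerate}
\item[(i)] $Q(z)=0$ for every light pair $z$;
\item[(ii)] $V(x)\le V(s)+g_s(x)$ for all $x$ and $s$, and hence $0\le V\le\kappa$;
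\item[(iii)] $\lambda\le\lambda^*$.
\end{enumerate}
\end{lem}

This leads to our main result.

\begin{thm}[Regret in terms of MEHC and shortfall]\label{thm:upper}
There is a universal constant $C$ such that the following holds for every MDP with $\kappa<\infty$, every initial state and every $\delta\in(0,1/2]$. Let $\iota\coloneqq\ln\bigl(2SA(1+\kappa+L^*_T)/\delta\bigr)$. With probability at least $1-\delta$, for all $T\ge1$ simultaneously, the regret of \alg{} satisfies
\[
\Delta_T\le C\sqrt{SA\,\min\{\Sigma_T,\ (1+H)L^*_T\}\;\iota^3}+C(1+\kappa)SA\,\iota^3 .
\]
Moreover, for every $T\ge1$,
\[
\Exp[\Delta_T]\le C\sqrt{(1+H)SAL^*_T\,\iota^3}+C(1+\kappa)SA\,\iota^3 .
\]
\end{thm}

Since $H\le\kappa$, $L^*_T\le T$ and $\Delta_T\le T$, the regret is always $O\bigl(\sqrt{(1+\kappa)SAT\iota^3}\bigr)$. Up to logarithms, this is smaller than \eqref{eq:dw} by a factor of $\sqrt{(1+\kappa)S}$. When the shortfall is small the improvement is larger, and in the saturated case the growth in $T$ disappears. Taking $\delta=1/2$ and applying monotone convergence gives the following.

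\begin{cor}[Finite total regret]\label{cor:saturated}
If $\kappa<\infty$ and $\rho^*=1$, then \alg{} with $\delta=1/2$ satisfies
\[
\Exp\Bigl[\sum_{t=0}^\infty(1-r_t)\Bigr]\le C(1+\kappa)SA\ln^3\bigl(4(1+\kappa)SA\bigr).
\]
\end{cor}

The learner is not told that $\rho^*=1$, and the bound involves no gap, hitting time or smallest transition probability.

Two observations drive the proof of Theorem~\ref{thm:upper}.
The first removes $T$. A pair may be refreshed arbitrarily often at almost no cost, so we cannot pay for every refresh. However, while $n_z\omega_z$ is tiny the pair is light, and by Lemma~\ref{lem:span}(i) its data have no effect on the plan. At the other end, each visit to $z$ costs at least $\omega_z$ on average, so $n_z\omega_z$ stays polynomial in the budget. Only logarithmically many refreshes lie between these two ends.

The second removes a factor of $S$. The values are computed from the same batches on which they are evaluated, and so they may overfit. Because refresh times are random, the total error over all visits is controlled by the errors at the moments of refresh. At such a moment, the batch in question is discarded and is never used for planning again. Once the order of refreshes is fixed, the batches can therefore be integrated out one at a time.

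\subsection{A matching lower bound}
\label{sec:lower}

Let $\mathcal M(S,A,\kappa,\lambda)$ be the class of MDPs with at most $S$ states, $A$ actions, MEHC at most $\kappa$, and optimal average reward at least $1-\lambda$.

\begin{thm}[Both terms are necessary]\label{thm:lower}
There is a universal constant $c_0>0$ with the following property. Let $S\ge5$, $A\ge2$, $\kappa\ge2\log_2S$, $\lambda\in[0,1]$ and $T\ge4\kappa$. For every algorithm, even one that knows these parameters, there are an MDP in $\mathcal M(S,A,\kappa,\lambda)$ and an initial state for which
\[
\Exp[\Delta_T]\ge c_0\min\bigl\{T,\ \sqrt{\kappa SA\lambda T}+\kappa SA\bigr\}.
\]
\end{thm}

In this range, Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the minimax expected regret over $\mathcal M(S,A,\kappa,\lambda)$ is $\min\{T,\sqrt{\kappa SA\lambda T}+\kappa SA\}$ up to a factor of $O\bigl(\log^3(SA(\kappa+\lambda T))\bigr)$. A single algorithm attains this rate for all $\kappa$, $\lambda$ and $T$.

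\subsection{Potential-based reward shaping}
\label{sec:pbrs}

A potential $\varphi:\mathcal S\to\mathbb R$ defines the shaped rewards $r_t-\varphi(s_t)+\varphi(s_{t+1})$ \cite{NHR99}. Call $\varphi$ \emph{admissible} if these lie in $[0,1]$ almost surely at every pair.
Shaping leaves $\rho^*$ unchanged, and $h+\varphi$ solves the optimality equation of the shaped MDP.
Dai and Walter \cite{DW19} show that, when $\rho^*<1$, an admissible potential changes $\kappa$ by a factor of at most two.

The bias span can change by much more. Consider a cycle of $2m$ states in which every action leads to the next state. On the first $m$ states the costs lie in $[1/2,1]$ and the best action has mean cost $3/4$. On the others the costs lie in $[0,1/2]$ and the best action has mean cost $1/4$. Then $H=m/4$. The potential $\varphi=-h$ moves all costs into $[1/4,3/4]$, so it is admissible, and it makes the bias constant.

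One might thus expect a good potential to improve the first term of Theorem~\ref{thm:upper} greatly. The learner in fact obtains this improvement without the potential. Write $\spn(f)\coloneqq\max f-\min f$.

\begin{thm}[Adapting to the best potential]\label{thm:shaping}
Let $H_\circ\coloneqq\inf\{\spn(h+\varphi):\varphi\text{ admissible}\}\le H$. Both bounds of Theorem~\ref{thm:upper} hold with $H_\circ$ in place of $H$, for \alg{} run on the unshaped rewards.
\end{thm}

The reason is that shaping changes $c_t+h(s_{t+1})$ only by $\varphi(s_t)$, so it does not change $\Sigma_T$.

\section{Discussion}
\label{sec:discussion}

Among MDPs with finite MEHC, the worst-case difficulty of learning is described, up to logarithms, by the number of pairs and two amounts of lost reward. One is the reward lost in traveling between states, and the other is the reward lost by an optimal policy. Elapsed time plays no separate role.

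For reward design, the results separate two choices. Supplying a potential does not improve on the leading term of Theorem~\ref{thm:shaping}. Choosing rewards under which the desired behavior earns nearly the maximum does improve it, through the factor $\sqrt{1-\rho^*}$.

Our bounds concern a new algorithm, and we make no claim that \texttt{UCRL2} satisfies them. We have not optimized the constants or the power of the logarithm. In particular, we do not know whether the logarithm in Corollary~\ref{cor:saturated} can be removed.

\clearpage
\appendix

\section{Detailed proofs}
\label{sec:proofs}

We write $B\coloneqq1+\kappa$. The letter $C$ denotes a universal constant that may change from line to line, and $0\cdot\infty=0$.

\subsection{Standard facts}
\label{sec:prelim}

\paragraph{Optimality equations.}
A finite MDP with nonnegative costs has a stationary deterministic policy that minimizes the expected total cost, and the optimal cost satisfies the Bellman equation \cite[Section~7.3]{Put94}. Making $s$ absorbing and free gives
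\begin{equation}\label{eq:g}
g_s(s)=0,\qquad g_s(x)=\min_a\{\bar c(x,a)+P_{x,a}g_s\}\quad(x\ne s).
\end{equation}
Let $v_\gamma\ge0$ be the optimal $\gamma$-discounted cost. Heading for $s$ and acting optimally on arrival shows that $v_\gamma(x)\le g_s(x)+v_\gamma(s)$. So $h_\gamma\coloneqq v_\gamma-\min v_\gamma$ takes values in $[0,\kappa]$. It satisfies
\[
(1-\gamma)\min v_\gamma+h_\gamma(x)=\min_a\{\bar c(x,a)+\gamma P_{x,a}h_\gamma\},\qquad(1-\gamma)\min v_\gamma\in[0,1].
\]
A subsequential limit as $\gamma\to1$ solves \eqref{eq:acoe}. Summing that equation along trajectories shows that its constant is the optimal average cost from every state.

\paragraph{Independent sums.}
Feige's inequality \cite[Theorem~1]{Fei06} states that independent nonnegative variables with means at most $1$ satisfy $\Prob(\sum_iY_i<\sum_i\Exp Y_i+1)\ge1/13$. Thus, if $Y_1,\dots,Y_{n-1}$ are i.i.d.\ and nonnegative with mean $\mu$, then
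\begin{equation}\label{eq:feige}
\Prob(Y_1+\dots+Y_{n-1}\le n\mu)\ge1/13 .
\end{equation}
The cases $\mu=0$ and $n=1$ are trivial. Bernstein's inequality implies that a sum of at most $n$ i.i.d.\ centered variables, with variance $\sigma^2$ and absolute value at most $b$, exceeds $\sqrt{2n\sigma^2y}+by$ with probability at most $e^{-y}$.

\paragraph{Martingales.}
Let $\Exp_t$ denote conditional expectation given $\mathcal F_t$, for a filtration $(\mathcal F_t)$. Let $\xi_t\le b$ be $\mathcal F_{t+1}$-measurable with $\Exp_t\xi_t=0$, and fix $\eta\in(0,1/b]$. With probability at least $1-e^{-\ell}$,
\begin{equation}\label{eq:freedman}
\sum_{t<T}\xi_t\le\eta\sum_{t<T}\Exp_t\xi_t^2+\frac\ell\eta\qquad\text{for all }T.
\end{equation}
This form of Freedman's inequality follows from $e^y\le1+y+y^2$ for $y\le1$ and Ville's maximal inequality. Let $Y_t\in[0,b]$ be $\mathcal F_{t+1}$-measurable. Taking $\xi_t=\Exp_tY_t-Y_t$ and $\eta=1/(2b)$ gives, with the same probability,
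\begin{equation}\label{eq:lowertail}
\sum_{t<T}\Exp_tY_t\le2\sum_{t<T}Y_t+4b\ell\qquad\text{for all }T.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:span}}

\begin{proof}
Fix any $\lambda\ge0$. Let $q$ be the largest value of $Q^\lambda$ at a light pair, with $q=0$ if there is none. We claim that
\begin{equation}\label{eq:maxprinciple}
V^\lambda(x)\le g_s(x)+\max\{V^\lambda(s),q\}\qquad\text{for all }x,s.
\end{equation}
Fix $s$, let $d\coloneqq\max(V^\lambda-g_s)$ be attained at $x$, and suppose that $d>\max\{V^\lambda(s),q\}$. Then $d>0$ and $x\ne s$. Let $a$ attain the minimum in \eqref{eq:g}.
If $(x,a)$ is light, then $d\le V^\lambda(x)\le q$, a contradiction.
If $(x,a)$ is heavy, use $V^\lambda\le g_s+d$ in \eqref{eq:plan}, with the group provided for $f=g_s$. This gives
\[
g_s(x)+d=V^\lambda(x)\le Q^\lambda(x,a)\le g_s(x)+(1-1/n_{x,a})\,d,
\]
again a contradiction. So \eqref{eq:maxprinciple} holds.

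Suppose that $q>0$, and let $z=(s,a)$ be a light pair with $Q^\lambda(z)=q$. Then $V^\lambda(s)\le q$, so $V^\lambda\le g_s+q$ by \eqref{eq:maxprinciple}. The hypothesis on light pairs gives
\[
q=Q^\lambda(z)\le\frac{1+(n_z-1)q-1}{n_z}<q.
\]
Hence $q=0$, for every $\lambda\ge0$. This proves (i) and the first part of (ii). The planner's $V$ vanishes at some state $s$, so $V\le g_s\le\kappa$.

For (iii), let $\lambda'$ be the largest multiple of $1/N$ with $\lambda'\le\lambda^*$. Suppose that $d\coloneqq\max(V^{\lambda'}-h)$ is positive and attained at $x$, and let $a$ attain the minimum in \eqref{eq:acoe}. Since $V^{\lambda'}(x)>0$, the pair $(x,a)$ is heavy. With $n=n_{x,a}$ and the group provided for $f=h$,
\[
h(x)+d\le Q^{\lambda'}(x,a)\le\bigl[\lambda^*+h(x)+(1-1/n)d-1/n-\lambda'\bigr]_+\le h(x)+(1-1/n)d,
\]
because $\lambda^*-\lambda'<1/N\le1/n$. This is a contradiction, so $V^{\lambda'}\le h$. Then $\min V^{\lambda'}=0$, and the planner's choice is at most $\lambda'\le\lambda^*$.
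\end{proof}

\subsection{Proof of Theorems~\ref{thm:upper} and~\ref{thm:shaping}}

Since $H_\circ\le H$, it suffices to prove the bounds with $H_\circ$. We first analyze one phase. Until the last step of the proof, time is counted from the start of the phase, $L$ is its budget, $\ell=\lceil100\ln L\rceil$, and $\tau\le\infty$ is its length. The total cost of the phase is at most $L+1$.

\begin{prop}[One phase]\label{prop:phase}
Suppose that $L\ge10^4BSA$. From any initial state, with probability at least $1-L^{-3}$, for all finite $T\le\tau$,
\[
\Delta_T\le C\sqrt{SA\,\min\{\Sigma_T,\ (1+H_\circ)\lambda^*T\}\;\ell^3}+CBSA\,\ell^3 .
\]
\end{prop}

We assume $L\ge10^4BSA$ in Steps 1 to 3. In particular, $\ell\le L/10$.

\subsubsection*{Step 1: light and heavy batches}

We may generate the randomness of the phase in advance. For each pair $z$, draw an infinite i.i.d.\ sequence of outcomes $(c_{z,i},x_{z,i})_{i\ge1}$, whose $i$th term is revealed at the $i$th visit to $z$. Independently, draw all its quotas: $n_{z,0}=1$, the quota $m_{z,j+1}$ is uniform on $\{1,\dots,16\ell n_{z,j}\}$, and $n_{z,j+1}=\lceil m_{z,j+1}/\ell\rceil$. Given the earlier quotas, $n_{z,j+1}$ is then uniform on $\{1,\dots,16n_{z,j}\}$.
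Batch $0$ is empty, and batch $j\ge1$ is taken from the $j$th block of outcomes, of length $m_{z,j}$.
\emph{Given all quotas, the groups of all batches of all pairs are independent, and each consists of i.i.d.\ outcomes.}

Let $j_z\coloneqq\inf\{j\ge0:n_{z,j}\omega_z>L^{-6}\}$. A batch $j<j_z$ is \emph{light} and has \emph{rank} $0$. A batch $j\ge j_z$ is \emph{heavy} and has rank $j-j_z+1$. These labels depend only on the quotas. At any time, a pair carries the label of its current batch, and step $t$ carries the label of $z_t$.

The outcomes of $z$ that can be observed at light steps are the first $M_z\coloneqq\sum_{j=1}^{j_z}m_{z,j}$. They include the contents of all its light batches. Let $N_z$ be the number of visits to $z$ in the phase.

\begin{lem}\label{lem:events}
Each of the following events has probability at least $1-L^{-4}$.
\begin{enumerate}
\item[(E1)] $\sum_{z=(s,a)}\sum_{i\le M_z}\bigl(c_{z,i}+g_s(x_{z,i})+\omega_z\bigr)\le1$.
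\item[(E2)] $\lambda^*\tau\le L^6$, and $\omega_zN_z\le L^6$ for all $z$.
\item[(E3)] For each $z$ with $\omega_z>0$, the size parameter $n$ of its batch of rank $\ell$ satisfies $n\omega_z>L^6$.
\item[(E4)] Every batch of rank $1,\dots,\ell$ satisfies the hypothesis on heavy pairs in Lemma~\ref{lem:span}.
\end{enumerate}
\end{lem}

\begin{proof}
(E1) A pair with $\omega_z=0$ contributes zero almost surely, and a pair with $\omega_z>L^{-6}$ has $M_z=0$. For any other pair, write $n_j=n_{z,j}$. Since $\Exp[n_{j+1}\mid n_j]\ge8n_j$, we have $\Exp[n_{j+1}\mid n_j]\le2\Exp[n_{j+1}-n_j\mid n_j]$. Summing up to a bounded stopping time gives
\[
\Exp\sum_{j=1}^{j_z\wedge i}n_j\le2\,\Exp\,n_{j_z\wedge i}\le\frac{32L^{-6}}{\omega_z}\qquad\text{for every }i,
\]
where we used $n_{j+1}\le16n_j$. Hence $j_z<\infty$ almost surely, and $\omega_z\Exp M_z\le32\ell L^{-6}$.
Each summand in (E1) has mean $2\omega_z$, and the outcomes are independent of $M_z$. So the whole sum has mean at most $64SA\ell L^{-6}\le L^{-4}$. Apply Markov's inequality.

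(E2) Let $z=(s,a)$. By \eqref{eq:g} and Definition~\ref{def:return},
\[
\bar c(z_t)+P_{z_t}g_s-g_s(s_t)\ge\omega_z\mathbf 1\{z_t=z\}.
\]
Sum over $t<\tau\wedge T$, take expectations, and let $T\to\infty$. This gives $\omega_z\Exp N_z\le L+1+\kappa\le2L$. In the same way, \eqref{eq:acoe} gives $\lambda^*\Exp\tau\le2L$. By Markov's inequality, (E2) fails with probability at most $2(SA+1)L^{-5}\le L^{-4}$.

(E3) Since $\sum_{i\le m}i^{-1/2}\le2\sqrt m$, we have $\Exp[n_{j+1}^{-1/2}\mid n_j]\le\frac12n_j^{-1/2}$. Starting from the stopping time $j_z$, we find that the batch of rank $\ell$ has $\Exp[(n\omega_z)^{-1/2}]\le2^{1-\ell}L^3$. So (E3) fails with probability at most $SA\,2^{1-\ell}L^6\le L^{-4}$.

(E4) Condition on the quotas. By \eqref{eq:feige}, a given batch fails for a given $f$ with probability at most $(12/13)^\ell\le L^{-8}$. There are at most $SA\ell(S+1)\le L^3$ choices of the batch and $f$.
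\end{proof}

Put $K\coloneqq SA\ell$. On the intersection of (E1)--(E4) we have three consequences.
\begin{enumerate}
\item[(a)] Every batch installed during the phase has $n\le\max\{1,N_z\}$, hence $n\omega_z\le L^6$. By (E3), rank $\ell$ is never reached. So at most $K$ refreshes raise a rank, and every other refresh replaces a light batch by a light batch.
\item[(b)] By (a), (E1) and (E4), Lemma~\ref{lem:span} applies at every $t<\tau$.
\item[(c)] Every $\lambda_t$ lies in a deterministic set $\Lambda$ with $|\Lambda|\le L^7$. If $\lambda^*=0$, take $\Lambda=\{0\}$. Otherwise let $N^*$ be the largest power of two with $N^*\le2L^6/\lambda^*$, and let $\Lambda$ consist of the multiples of $1/N^*$ in $[0,\lambda^*]$. The planner's $N$ is at most $2\tau\le2L^6/\lambda^*$, so it divides $N^*$.
\end{enumerate}

\subsubsection*{Step 2: Bellman errors}

Let $\mathcal F_t$ be generated by the trajectory up to $(s_t,a_t)$, including the earlier costs, and by the refresh indicators of the steps before $t$. It does not reveal the pending quotas. The current batches, their ranks and $(\lambda_t,Q_t,V_t)$ are $\mathcal F_t$-measurable. Define
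\[
e_t\coloneqq\bigl[\bar c(z_t)+P_{z_t}V_t-V_t(s_t)-\lambda_t\bigr]_+,\qquad v_t\coloneqq\Var_{z_t}\bigl(c+V_t(x)\bigr),
\]
and let $\mathcal E_T\coloneqq\sum_{t<T}e_t$, $\mathcal V_T\coloneqq\sum_{t<T}v_t$ and $W\coloneqq384SA\ell^3$.

\begin{lem}\label{lem:errors}
With probability at least $1-7L^{-4}$, the events (E1)--(E4) hold and
\[
\mathcal E_T\le1+\sqrt{W\mathcal V_T}+BW\qquad\text{for all finite }T\le\tau .
\]
\end{lem}

\begin{proof}
\emph{A deviation variable.}
Condition on the quotas. A \emph{configuration} $k$ assigns a rank $k_z\ge0$ to each pair, with $k_z=0$ if $\omega_z=0$. For a configuration $k$, a number $\lambda\ge0$ and a pair $z$, we define a variable $Z(k,\lambda,z)\ge0$ that depends only on the heavy batches named by $k$.
If $k_z=0$, set $Z=0$. Otherwise let $n$ be the size parameter of the batch of $z$ of rank $k_z$. If $n\omega_z>L^6$, again set $Z=0$.

In the remaining case, let $Q_u$, for $u\ge0$, be the unique solution of the following system: $Q_u(z)=u$; $Q_u=0$ at the pairs of rank $0$; and \eqref{eq:plan} holds at every other pair, with the batch named by $k$.
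Let $V_u(x)\coloneqq\min_aQ_u(x,a)$. The family $(V_u)_{u\ge0}$ does not depend on the batch of $z$.
The operator of this system is a contraction and is monotone in $(Q,u)$. Adding $d\ge0$ to both $Q$ and $u$ raises it by at most $d$. Therefore $V_u\le V_{u+d}\le V_u+d$, and
\[
X_u(c,x)\coloneqq c+V_u(x)-u
\]
is continuous and nonincreasing in $u$. Consider the compact set
\[
U\coloneqq\bigl\{u\in[0,\kappa]:\ \max V_u\le\kappa,\ \ 0\le\Exp_zX_u\le\omega_z\bigr\}.
\]
Cover $[0,\omega_z]$ by $\lceil n\omega_z\rceil\le2L^6$ closed intervals of length at most $1/n$. For each interval, select the largest $u\in U$ with $\Exp_zX_u$ in that interval, if there is one. The selected set $U_0$ does not depend on the batch of $z$. Every $u\in U$ has some $u'\in U_0$ with $u'\ge u$ and
\begin{equation}\label{eq:bracket}
0\le X_u-X_{u'}\le\kappa,\qquad\Exp_z[X_u-X_{u'}]\le1/n .
\end{equation}
Let $Z(k,\lambda,z)$ be the least $y\ge0$ such that
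\begin{equation}\label{eq:Z}
\sum_{(c,x)\in G}\bigl(\Exp_zX_u-X_u(c,x)\bigr)\le\sqrt{2n\Var_z(X_u)\,y}+By
\end{equation}
for all $u\in U_0$ and all groups $G$ of the batch of $z$.
For $u\in U_0$, the function $X_u$ takes values in an interval of length $B$. By Bernstein's inequality, given the quotas and all other batches, $Z>y$ has probability at most $2\ell L^6e^{-y}$. Integrating gives
\begin{equation}\label{eq:mgf}
\Exp\bigl[e^{Z(k,\lambda,z)/2}\bigm|\text{quotas, all batches except the one of $z$ of rank $k_z$}\bigr]\le1+2\ell L^6\le L^7 .
\end{equation}

\emph{The error at one step.}
Let $k(t)$ be the configuration at time $t$, let $n_t$ be the current size parameter of $z_t$, and put $Z_t\coloneqq Z(k(t),\lambda_t,z_t)$. The variable $Z_t$ is determined by $z_t$, $\lambda_t$ and the current batches with their labels, so it is $\mathcal F_t$-measurable.

Assume (E1)--(E4). By Lemma~\ref{lem:span}(ii),
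\begin{equation}\label{eq:omega}
\bar c(z_t)+P_{z_t}V_t-V_t(s_t)\le\omega_{z_t}.
\end{equation}
By (E1), the light steps therefore contribute at most $1$ to $\mathcal E_T$.

Consider a heavy step with $e_t>0$. Write $z=z_t$, $n=n_t$ and $u=Q_t(z)=V_t(s_t)\le\kappa$. By (a), $n\omega_z\le L^6$.
By Lemma~\ref{lem:span}(i), $Q_t$ solves the system that defines $Q_u$, so $V_t=V_u$ and $e_t=\Exp_zX_u-\lambda_t$. Together with \eqref{eq:omega}, this shows that $u\in U$. Choose $u'$ as in \eqref{eq:bracket}.
For the minimizing group $G$ in \eqref{eq:plan}, we have $u\ge\frac1n\bigl(\sum_GX_u+(n-1)u-1\bigr)-\lambda_t$. Hence
\[
\lambda_t\ge\frac1n\sum_GX_u-\frac{u+1}n\ge\frac1n\sum_GX_{u'}-\frac Bn .
\]
Since $G$ has $n-1$ elements and $\Exp_zX_{u'}\le\omega_z\le B$, \eqref{eq:bracket} and \eqref{eq:Z} give
\[
e_t\le\frac1n\sum_G\bigl(\Exp_zX_{u'}-X_{u'}\bigr)+\frac{\Exp_zX_{u'}+1+B}n\le\sqrt{\frac{2\Var_z(X_{u'})Z_t}n}+\frac{B(Z_t+3)}n .
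\]
By \eqref{eq:bracket}, $\sqrt{\Var_z(X_{u'})}\le\sqrt{v_t}+\sqrt{\kappa/n}$. Also $\sqrt{2\kappa Z_t}\le B(Z_t+1)$. So every heavy step satisfies
\begin{equation}\label{eq:onestep}
e_t\le\sqrt{v_tw_t}+Bw_t,\qquad w_t\coloneqq\frac{2(Z_t+2)}{n_t}.
\end{equation}
By the Cauchy--Schwarz inequality, it remains to show that $w_t$ sums to at most $W$ over the heavy steps.

\emph{Two union bounds.}
Here we condition only on the quotas, and not on (E1)--(E4).
There are at most $\ell^{SA}|\Lambda|SA\le L^{SA+8}$ triples $(k,\lambda,z)$ with all ranks below $\ell$ and $\lambda\in\Lambda$. By \eqref{eq:mgf}, the probability that one of them has $Z>K$ is at most $L^{SA+15}e^{-K/2}\le L^{15-49SA}\le L^{-4}$.

A \emph{schedule} of length $j$ is a sequence $(z^1,\lambda^1),\dots,(z^j,\lambda^j)$ with $\omega_{z^i}>0$ and $\lambda^i\in\Lambda$. Let $k^1$ be the initial configuration, which is deterministic. Obtain $k^{i+1}$ from $k^i$ by raising the rank of $z^i$ by one, and put $Z^i\coloneqq Z(k^i,\lambda^i,z^i)$.
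Fix a schedule and an index $i$. If $z^i$ has rank $0$ in $k^i$, then $Z^i=0$. Otherwise its batch in $k^i$ belongs to none of $k^{i+1},\dots,k^j$, so $Z^{i+1},\dots,Z^j$ do not depend on that batch, and \eqref{eq:mgf} applies. In both cases,
\[
\Exp\,e^{(Z^i+\dots+Z^j)/2}\le L^7\,\Exp\,e^{(Z^{i+1}+\dots+Z^j)/2}.
\]
By induction, $\Exp\,e^{(Z^1+\dots+Z^j)/2}\le L^{7j}$. There are at most $L^{8j}$ schedules of length $j$. So the probability that some schedule of length at most $K$ has $\sum_iZ^i>K\ell$ is at most
\[
\sum_{j\le K}L^{15j}e^{-K\ell/2}\le2L^{-35K}\le L^{-4}.
\]

Let $I_t$ indicate a refresh at step $t$. On (E1)--(E4), facts (a) and (c) show that the values $(z_t,\lambda_t)$ at the rank-raising refreshes form a schedule of length at most $K$. Its configurations are the actual configurations at those steps. Every refresh at a heavy step raises a rank. Outside the two exceptional events, we conclude that
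\begin{equation}\label{eq:refresh}
Z_t\le K\ \text{ for all }t<\tau,\qquad\sum_{t<\tau\text{ heavy}}I_t(Z_t+2)\le K\ell+2K\le2K\ell .
\end{equation}

\emph{From refreshes to all steps.}
Given $\mathcal F_t$, the pending quota of $z_t$ is uniform on those values in $\{1,\dots,16\ell n_t\}$ that exceed the current length of its buffer. Hence $\Exp_tI_t\ge1/(16\ell n_t)$.
Let $y_t\coloneqq\min\{Z_t,K\}+2$ at heavy steps $t<\tau$, and $y_t\coloneqq0$ otherwise. Then $y_t$ is $\mathcal F_t$-measurable and at most $2K$.
Apply \eqref{eq:lowertail} to $I_ty_t$, with failure probability $e^{-\ell}\le L^{-4}$. With \eqref{eq:refresh}, this gives
\[
\sum_{t<\tau\text{ heavy}}w_t\le32\ell\sum_{t<\tau}\Exp_t[I_ty_t]\le32\ell\,(4K\ell+8K\ell)=W .\qedhere
\]
\end{proof}

\subsubsection*{Step 3: variances and the regret of a phase}

\begin{lem}\label{lem:variance}
Let $f_t:\mathcal S\to[0,b]$ be $\mathcal F_t$-measurable. With probability at least $1-e^{-\ell}$, for all finite $T\le\tau$,
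\[
\sum_{t<T}\Var_{z_t}(f_t(x))\le4b\sum_{t<T}\bigl[f_t(s_t)-P_{z_t}f_t\bigr]_++4b\sum_{t<T-1}\bigl|f_{t+1}(s_{t+1})-f_t(s_{t+1})\bigr|+18b^2\ell .
\]
\end{lem}

\begin{proof}
Write $\Var_{z_t}(f_t(x))$ as
\[
\bigl(P_{z_t}f_t^2-f_t(s_{t+1})^2\bigr)+\bigl(f_t(s_{t+1})^2-f_t(s_t)^2\bigr)+\bigl(f_t(s_t)^2-(P_{z_t}f_t)^2\bigr).
\]
The third term is at most $2b[f_t(s_t)-P_{z_t}f_t]_+$.
The second terms sum to at most $b^2+2b\sum_{t<T-1}|f_{t+1}(s_{t+1})-f_t(s_{t+1})|$.
The first term is a martingale difference bounded by $b^2$, with conditional variance at most $4b^2\Var_{z_t}(f_t(x))$. By \eqref{eq:freedman} with $\eta=1/(8b^2)$, the first terms sum to at most $\frac12\sum_{t<T}\Var_{z_t}(f_t(x))+8b^2\ell$. Rearranging proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:phase}]
We work on the event of Lemma~\ref{lem:errors} and on $\ell+5$ further events, each of probability at least $1-e^{-\ell}$. The total failure probability is at most $8L^{-4}\le L^{-3}$.
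All martingales are stopped at $\tau$ and are formed with $\min\{V_t,\kappa\}$ in place of $V_t$. This makes their increments bounded everywhere and changes nothing on our event.

\emph{Changes of the plan.}
Let $J_T\coloneqq\sum_{t<T-1}|V_{t+1}(s_{t+1})-V_t(s_{t+1})|$. The plan changes only at refreshes. Each of the at most $K$ rank-raising refreshes contributes at most $\kappa$.
At any other refresh, $z_t$ is light both before and after. Lemma~\ref{lem:span} then gives $V_t(s_t)=V_{t+1}(s_t)=0$, and it places both $V_t(s_{t+1})$ and $V_{t+1}(s_{t+1})$ in $[0,g_{s_t}(s_{t+1})]$. By (E1), these refreshes contribute at most $1$ in total. Thus
\begin{equation}\label{eq:jumps}
J_T\le\kappa K+1\le BK .
\end{equation}

\emph{Errors and variances.}
Apply Lemma~\ref{lem:variance} to $f_t=\kappa+h-V_t$ with $b=2B$. By \eqref{eq:acoe} and $\lambda_t\le\lambda^*$,
\[
f_t(s_t)-P_{z_t}f_t\le\bar c(z_t)-\lambda^*+P_{z_t}V_t-V_t(s_t)\le e_t .
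\]
Since $v_t\le2\Var_{z_t}(c+h(x))+2\Var_{z_t}(f_t(x))$, it follows with \eqref{eq:jumps} that
\[
\mathcal V_T\le2\Sigma_T+16B\mathcal E_T+160B^2K .
\]
Using $160K\le W$ and $4\sqrt{BW\mathcal E_T}\le\mathcal E_T/2+8BW$, we get $\sqrt{W\mathcal V_T}\le\sqrt{2W\Sigma_T}+\mathcal E_T/2+9BW$. Combining this with Lemma~\ref{lem:errors} gives
\begin{equation}\label{eq:solved}
\max\bigl\{\mathcal E_T,\ \sqrt{W\mathcal V_T}\bigr\}\le2\sqrt{2W\Sigma_T}+22BW .
\end{equation}

\emph{The variance bound.}
Let $\xi_t\coloneqq c_t+V_t(s_{t+1})-\bar c(z_t)-P_{z_t}V_t$. Then
\[
c_t-\lambda^*\le c_t-\lambda_t\le e_t+\xi_t+V_t(s_t)-V_t(s_{t+1}).
\]
Since $V_0=0$ and $V_t\ge0$, summing gives $\Delta_T\le\mathcal E_T+J_T+\sum_{t<T}\xi_t$.
Apply \eqref{eq:freedman} with $b=B$ and $\eta=2^{-i}/B$, for each $i=0,\dots,\ell$.
If $\mathcal V_T\le4^iB^2\ell$ for one of these $i$, then the least such $i$ gives $\sum_{t<T}\xi_t\le2^{i+1}B\ell\le2B\ell+4\sqrt{\ell\mathcal V_T}$.
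Otherwise $\sqrt{\ell\mathcal V_T}>2^\ell>L+1\ge\Delta_T$.
In both cases, \eqref{eq:jumps} and \eqref{eq:solved} yield
\begin{equation}\label{eq:varbound}
\Delta_T\le C\bigl(\sqrt{W\Sigma_T}+BW\bigr).
\end{equation}

\emph{The shortfall bound.}
Fix an admissible $\varphi$ with $\spn(h+\varphi)\le\min\{H,H_\circ+1\}$. One exists because $\varphi=0$ is admissible. Then $\spn(\varphi)\le2\kappa$.
Put $f\coloneqq h+\varphi-\min(h+\varphi)$ and $b\coloneqq1+\spn(h+\varphi)\le B$.
The shaped cost $c^\varphi_t\coloneqq c_t+\varphi(s_t)-\varphi(s_{t+1})$ lies in $[0,1]$. Given $\mathcal F_t$, the variables $c^\varphi_t+f(s_{t+1})$ and $c_t+h(s_{t+1})$ differ by a constant. Hence
\[
\Var_{z_t}(c+h(x))\le2\Exp_tc_t^\varphi+2\Var_{z_t}(f(x)).
\]
By \eqref{eq:acoe}, $f(s_t)-P_{z_t}f\le\Exp_tc^\varphi_t$. So Lemma~\ref{lem:variance} gives $\Sigma_T\le10b\sum_{t<T}\Exp_tc_t^\varphi+36b^2\ell$. By \eqref{eq:lowertail} and telescoping,
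\[
\sum_{t<T}\Exp_tc^\varphi_t\le2\sum_{t<T}c_t^\varphi+4\ell\le2(\lambda^*T+\Delta_T+2\kappa)+4\ell .
\]
We may assume that $\Delta_T\ge0$. Substituting into \eqref{eq:varbound} gives
\[
\Delta_T\le C\bigl(\sqrt{Wb\lambda^*T}+\sqrt{BW\Delta_T}+BW\bigr),
\]
and therefore $\Delta_T\le C(\sqrt{Wb\lambda^*T}+BW)$. Since $b\le2(1+H_\circ)$, this and \eqref{eq:varbound} prove the proposition.
\end{proof}

\subsubsection*{Step 4: summing over phases}

\begin{proof}[Proof of Theorems~\ref{thm:upper} and~\ref{thm:shaping}]
Time is now counted from the start of the run. Let $L_i$ and $\ell_i$ be the parameters of phase $i$, so that $L_0=2/\delta$ and $L_{i+1}=L_i^2$. Any initial segment of phase $i$ has regret at most $L_i+1$. So the phases with $L_i<10^4BSA$ contribute at most $CBSA$ in total.

Call the other phases \emph{large}. A large phase \emph{fails} if it is started and the conclusion of Proposition~\ref{prop:phase} does not hold for it. Each phase starts afresh, so phase $i$ fails with probability at most $L_i^{-3}$. These probabilities sum to at most $\delta$.

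Fix $T$ and put $Y\coloneqq SA(B+L^*_T)$. If a large phase $i$ ends within the first $T$ steps and does not fail, then its cost is at least $L_i$, so
\[
L_i\le L^*_T+C\sqrt{SABL^*_T\,\ell_i^3}+CBSA\,\ell_i^3\le CY\ell_i^3\le CY\sqrt{L_i}.
\]
Thus $L_i\le C_1Y^2$ for a universal constant $C_1$, which we take to be at least $10^4$.
Let $i^*$ be the least index with $L_{i^*}>C_1Y^2$. It is deterministic, all phases $i\ge i^*$ are large, and such a phase can end within the first $T$ steps only if it fails.
Also $L_{i^*}\le\max\{2/\delta,C_1^2Y^4\}$, so $\ell_{i^*}\le C\iota$. Since $\ln L_i$ doubles from one phase to the next,
\[
\sum_{i\le i^*}\ell_i^{3/2}\le C\iota^{3/2},\qquad\sum_{i\le i^*}\ell_i^3\le C\iota^3 .
\]
Suppose that no phase fails, an event that does not depend on $T$. Then only phases $i\le i^*$ meet the first $T$ steps. Within those steps, each has length at most $T$ and cumulative variance at most $\Sigma_T$. Summing the bounds of Proposition~\ref{prop:phase} proves the high-probability statement.

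For the expectation, a failure of a large phase $i\le i^*$ adds at most $(L_i+1)L_i^{-3}$. A phase $i>i^*$ meets the first $T$ steps only if phase $i-1$ fails, so it adds at most $(L_{i-1}^2+1)L_{i-1}^{-3}$. Both series are bounded by a universal constant.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

The construction hides one good arm among the leaves of a tree, as in \cite{JOA10,DMKV21}, and the testing argument is that of \cite{ACFS02}. A free resting state lets us tune the optimal average reward while keeping the MEHC bounded.

\begin{proof}
Let $d\ge1$ be the largest integer with $2^{d+1}+1\le S$, and put $b\coloneqq\kappa/2\ge d+1$. The states are the nodes of a complete binary tree of depth $d$, a \emph{penalty} state and a \emph{rest} state. The learner starts at the root.

At an internal node, the first action leads to the left child and the others lead to the right child. An \emph{arm} is a leaf together with an action. There are $k\coloneqq2^dA\ge SA/4$ arms, and $k$ is even. Arm $i$ leads to the penalty state with probability $p_i$ and to the rest state otherwise.
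Under every action, the penalty state moves to the root with probability $1/b$ and the rest state does so with probability $q$. Otherwise they stay in place.
The cost is $1$ in the penalty state and $0$ elsewhere. A \emph{round} consists of a descent, the pull of an arm, and the following sojourn in the penalty or rest state.

\emph{The additive term.}
Let $q=0$. Let $p_i=0$ for one special arm and $p_i=1$ for all the others. From every state, heading for the special arm incurs an expected cost of at most $b$ over all time. So the MEHC is at most $b$ and $\lambda^*=0$, and the MDP belongs to the class.

Let $j\coloneqq\min\{k/2,\lfloor T/(8b)\rfloor\}\ge1$, and consider the reference MDP in which all $p_i=1$. For $i\le j$, the $i$th sojourn starts at an expected time of at most $2bi\le T/4$. So it starts by time $T/2$ with probability at least $1/2$. Its length $R$ is independent of its starting time and is geometric with mean $b$. Moreover,
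\[
\Exp\min\{R,\lceil T/2\rceil\}\ge b\bigl(1-(1-1/b)^{b}\bigr)\ge b/2 .
\]
Hence the first $j$ rounds incur an expected cost of at least $jb/4$ before time $T$.
Choose the special arm uniformly and independently of the reference run. Given that run, with probability at least $1/2$ the special arm is not pulled in the first $j$ rounds. In that case the two runs, coupled through the same randomness, agree on those rounds. So for some special arm,
\begin{equation}\label{eq:lowerA}
\Exp[\Delta_T]\ge jb/8\ge\min\{kb/16,\ T/128\}.
\end{equation}

\emph{The square-root term.}
Let $m\coloneqq\lfloor\lambda T/(16b)\rfloor$. If $m<2^{16}k$, then $\lambda T\le C\kappa SA$, and \eqref{eq:lowerA} already proves the theorem.
So assume $m\ge2^{16}k$. Put $q\coloneqq\lambda/b$ and $\varepsilon\coloneqq\frac18\sqrt{k/m}$. Let $p_i=p\coloneqq1/2-\varepsilon$ for one special arm, and $p_i=1/2$ for the others.

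From any state, every node of the tree can be reached at an expected cost of at most $b$, the penalty state at no cost, and the rest state at an expected cost of at most $2b$. So the MEHC is at most $\kappa$. Define
\[
\mu\coloneqq\frac{pb}{d+1+pb+(1-p)/q}\le\frac{\lambda}{1+\lambda}\le\min\{\lambda,1/2\}.
\]
Let $f$ equal $i\mu$ at the nodes of depth $i$, $b(1-\mu)$ at the penalty state, and $-\mu/q$ at the rest state.
By direct calculation, $\bar c(s,a)+P_{s,a}f-f(s)-\mu$ vanishes at every pair other than the non-special arms. At those arms it equals $\varepsilon\bigl(b(1-\mu)+\mu/q\bigr)\ge\varepsilon b/2$.
Hence $\lambda^*=\mu\le\lambda$, and the MDP belongs to the class. Since $f\le b$ and $f$ vanishes at the root, telescoping gives
\begin{equation}\label{eq:lowerB}
\Exp[\Delta_T]\ge\frac{\varepsilon b}2\,\Exp[\text{number of pulls of non-special arms before time }T]-b .
\end{equation}

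Extend the algorithm beyond time $T$ arbitrarily, and let $N_i$ count the pulls of arm $i$ in the first $m$ rounds. Let $\Exp^{(i)}$ refer to the MDP with special arm $i$, and $\Exp^{(0)}$ to the MDP in which all $p_i=1/2$.
By the chain rule, the relative entropy of the law of the first $m$ rounds in the latter MDP, with respect to their law in the former, is $-\frac12\ln(1-4\varepsilon^2)\,\Exp^{(0)}N_i\le4\varepsilon^2\,\Exp^{(0)}N_i$. Pinsker's inequality and concavity give
\[
\frac1k\sum_i\Exp^{(i)}N_i\le\frac mk+m\sqrt{\frac{2\varepsilon^2m}k}\le\frac{3m}4 .
\]
So for some special arm, the first $m$ rounds contain at least $m/4$ non-special pulls in expectation.
A round has expected length at most $d+1+b/\lambda\le2b/\lambda$. By Markov's inequality, the first $m$ rounds end by time $T$ with probability at least $7/8$. The expectation on the right of \eqref{eq:lowerB} is therefore at least $m/8$, and
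\[
\Exp[\Delta_T]\ge\frac{b\sqrt{km}}{128}-b\ge\frac{b\sqrt{km}}{256}.
\]
Since $m\ge\lambda T/(32b)$ and $m\ge k\ge SA/4$, this is at least a universal constant times $\sqrt{\kappa SA\lambda T}+\kappa SA$.
\end{proof}

\end{document}
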